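# Lower Bounds for Stable Tree Representations of Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov's embedding of a finite pointed metric space into a tree is stable under subsampling, as Chowdhury, Mémoli and Smith showed, and its additive distortion is at most 6 times that of the best tree. We ask how close to the best tree a stable method can come. We prove that every method with this kind of stability, whatever its stability constant, has worst-case approximation ratio at least 7/2 in the $\ell^\infty$ norm. By a Borsuk–Ulam argument, every method that is merely continuous in the distances has ratio at least 7/4. Neither bound restricts running time. In the other direction, correcting the heights in Gromov's embedding gives ratios arbitrarily close to 4 and 2, respectively, so a factor 8/7 remains open. In the pointed norm, which counts errors in distances to the base point twice, our bounds meet: the infimal ratios are exactly 3 and 3/2.

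## 1 Introduction

The *numerical taxonomy problem* asks for a tree metric that is closest to a given finite metric in the $\ell^\infty$ norm. Since measured distances are noisy, one also wants the fitted tree to change little when the data change little.

For ultrametric trees the two demands are compatible. Single linkage hierarchical clustering (SLHC) is stable [5], and adding half of its error to every distance between distinct points produces an optimal ultrametric [6, 8].

Chowdhury, Mémoli and Smith [7] observed that Gromov's tree embedding [9] is dual to SLHC. They proved that it is stable when the data are replaced by a subsample, a property that we call *Voronoi stability*, and deduced bounds on its distortion. Those bounds are passed on to the optimal tree by comparison with Gromov's tree. It is natural to hope that the stability theorem extends to optimal or nearly optimal trees.

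**Question 1.** *What is the smallest approximation ratio of a tree fitting method that is Voronoi stable? What if the method is only required to be continuous?*

We consider two norms. One is $\ell^\infty$. The other is the *pointed norm*, in which errors in distances to the base point have weight two. The table gives our results on the infimum of the attainable ratios. In parentheses are the guarantees of Gromov's embedding and of its variant with lengthened pendant edges [2, 6].

| Class of methods | $\ell^\infty$ norm | Pointed norm |
|---|---|---|
| Voronoi stable | between 7/2 and 4 (6) | exactly 3 (4) |
| Continuous | between 7/4 and 2 (3) | exactly 3/2 (2) |

Thus continuity, which is free for ultrametrics, has a price for general trees. The table also bears on the claim, quoted in [7] from [1], that Gromov's embedding can yield a 3-approximation. Any modification that achieves ratio 3 in $\ell^\infty$ must give up Voronoi stability.

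**An overview of our approach.** We construct spaces that have a good tree fit, but no good fit invariant under a certain group $\mathbb Z_2^k$ of isometries. A Voronoi stable method is forced to respect isometries, which gives the first lower bound. A continuous method need not respect them. We therefore give it many labelled copies of the space, vary their relative positions, and use a Borsuk–Ulam theorem to find an input on which its output is symmetric on average.

For the upper bounds, we replace the distance to the base point in Gromov's construction by a corrected height function. The correction is the fixed point of a contraction, which makes it stable.

We discuss earlier work in §2 and fix definitions in §3. The upper bounds occupy §4 and §5. The lower bounds are proved in §6, using two examples constructed in §7. Two routine proofs are deferred to the appendix.

## 2 Related Literature

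Agarwala, Bafna, Farach, Paterson and Thorup [2] gave a 3-approximation for the numerical taxonomy problem by preserving distances to one point and fitting an ultrametric. Chepoi and Fichet [6] recast this in terms of subdominants, and Yancey [16] discusses its relation to Gromov's construction. The resulting method is Lipschitz, and we know of no better published ratio for a continuous method. The hardness results of [2] concern running time, and say nothing about continuity.

Continuous retractions onto tree metrics were studied by Buneman [4] and by Moulton and Steel [12], who showed that neighbor joining is discontinuous. Bernstein and Long [3] showed that the $\ell^\infty$-closest trees need not be unique and can form a disconnected set. This is the closest earlier obstruction known to us, but it concerns exact optima. The tradeoff between continuity and approximation ratio has been studied for other geometric problems by Meulemans, Speckmann, Verbeek and Wulms [11].

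Our topological argument follows the standard test map scheme [10], with a theorem of Volovikov [15] and Sarkaria [13]. Discounting a monotone operator to obtain a contraction is a device from stochastic games [14].

## 3 Preliminaries on trees, norms, and stability

A *tree metric* is a pseudometric satisfying the four-point condition. Equivalently, it records the distances between points of a weighted tree, where the points need not be distinct. A *chain* is a sequence $x_0,\dots,x_k$ with $k\ge1$; repetitions are allowed.

Let $\tau$ be a tree metric on a pointed set $(X,p)$, and put $f=\tau(p,\cdot)$. The four-point condition and induction give, for every chain,

$$\tau(x_0,x_k)-f(x_0)-f(x_k)\le\max_i\big(\tau(x_i,x_{i+1})-f(x_i)-f(x_{i+1})\big).\tag{1}$$

In particular,

$$f(x_i)\ge\max(f(x_0),f(x_k))\ \text{ for all } 0<i<k\quad\Longrightarrow\quad\tau(x_0,x_k)\le\max_i\tau(x_i,x_{i+1}).\tag{2}$$

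**Norms.** For a symmetric function $F$ on $X\times X$, the *pointed norm* is

$$\|F\|_\bullet:=\max\big(\|F\|_\infty,\ 2\max_x|F(p,x)|\big).$$

This norm matches perturbations of pointed spaces. If each point moves by at most $r$ while $p$ stays fixed, the metric changes by at most $2r$ in $\|\cdot\|_\bullet$. We write $\mathrm{opt}_\infty(d)$ and $\mathrm{opt}_\bullet(d)$ for the distance from $d$ to the set of tree metrics in the two norms.

**Methods.** A *method* $\mathcal F$ assigns to every finite pointed metric space $(X,d,p)$ a tree metric on $X$. It *has ratio $c$* in a given norm if $\|d-\mathcal F(X,d,p)\|\le c\cdot\mathrm{opt}(d)$ for all inputs.

The method is *continuous*, or *$L$-Lipschitz*, if $d\mapsto\mathcal F(X,d,p)$ has that property with respect to $\ell^\infty$ for each fixed $(X,p)$.

For a map $\eta$, write $\eta^*F(x,y):=F(\eta(x),\eta(y))$. The method is *Voronoi stable with constant $L$* if, for every input, every nonempty $A\subseteq X$ and every nearest-neighbor map $\eta:X\to A$,

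$$\big\|\mathcal F(X,d,p)-\eta^*\mathcal F(A,d|_A,\eta(p))\big\|_\infty\le L\,\|d-\eta^*d\|_\infty .$$

Theorem 6 of [7] says that Gromov's embedding $\mathcal T$ is Voronoi stable with constant 5.

## 4 Gromov's embedding with a general height function

In this section and the next, $d$ may be any pseudometric on a finite set $X$. For $h:X\to\mathbb R$ define

$$w_h(x,y):=d(x,y)-h(x)-h(y),\qquad u_h(x,y):=\min_{x=x_0,\dots,x_k=y}\ \max_i\,w_h(x_i,x_{i+1}),$$

$$t_h(x,y):=u_h(x,y)+h(x)+h(y),\qquad E(h):=\max_{x,y}\big(w_h(x,y)-u_h(x,y)\big).$$

Thus $u_h$ is obtained by single linkage from $w_h$, and $0\le d-t_h\le E(h)$. Adding a constant to $h$ changes neither $t_h$ nor $E(h)$. For $b:=d(p,\cdot)$, the function $t_b$ is Gromov's embedding.

**Lemma 1.** *If $h$ is 1-Lipschitz, then $t_h$ is a tree metric and $t_h(x,y)\ge|h(x)-h(y)|$.*

*Proof.* We have $w_h(x,z)\ge-2h(x)$ for every $z$. Hence $u_h(x,y)\ge-2h(x)$, with equality for $y=x$. This gives the stated bound and $t_h(x,x)=0$.

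Concatenating chains shows that $u_h$ satisfies the strong triangle inequality, and therefore the four-point condition. Adding $h(x)+h(y)$ preserves the latter, and its case of a repeated point is the triangle inequality. ∎

Any height function can be made 1-Lipschitz at no cost.

**Lemma 2.** *For $h:X\to\mathbb R$, let $\hat h(x):=\max_y(h(y)-d(x,y))$. Then $\hat h$ is 1-Lipschitz, $\hat h\ge h$, and $E(\hat h)\le E(h)$.*

The proof is in Appendix A.1.

## 5 Improvement via a fixed point

Fix $\xi>0$. For $a:X\to\mathbb R$ put

$$S(a)(x):=\max\Big(\max a,\ \ \tfrac12\max_y\big(w_b(x,y)-u_{b+a}(x,y)\big)\Big).$$

The operator $S$ is monotone, and $S(a+c)=S(a)+c$ for constants $c$. It is therefore nonexpansive in the supremum norm, and there is a unique $a$ with

$$(1+\xi)\,a=S(a).\tag{3}$$

Set $m:=\xi\max a$ and $h:=\widehat{b+a}$. We define $\mathcal T_\xi(X,d,p):=t_h$. The tree metric $\mathcal T_\xi^+(X,d,p)$ is obtained from $t_h$ by moving each point other than $p$ to the end of a new pendant edge of length $m/2$. We will see that $m\ge0$.

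**Theorem 3.** *Let $\xi>0$ and $L_\xi:=12(1+1/\xi)$.*

1. *The method $\mathcal T_\xi$ is Voronoi stable with constant $L_\xi$. It has ratio $4+4\xi$ in $\ell^\infty$ and $3+2\xi$ in the pointed norm. On every input, its $\ell^\infty$ distortion is at most that of $\mathcal T$.*
2. *The method $\mathcal T_\xi^+$ is $L_\xi$-Lipschitz. It has ratio $2+2\xi$ in $\ell^\infty$ and $\frac32+\xi$ in the pointed norm.*

*Proof.* Stability is verified in Appendix A.2. Here we bound the errors.

**Claim 1.** $\|d-\mathcal T_\xi\|_\bullet\le2m$ and $\|d-\mathcal T_\xi^+\|_\bullet\le m$.

By (3), $(1+\xi)a(x)\ge\max a$ for every $x$. It follows that $a\ge0$ and $\max a-\min a\le m$. Using the second term in $S$ at both $x$ and $y$, we get

$$w_{b+a}(x,y)-u_{b+a}(x,y)\le S(a)(x)+S(a)(y)-a(x)-a(y)\le2m .$$

Lemma 2 now gives $0\le d-t_h\le2m$.

Since $b$ is 1-Lipschitz, $b+\min a\le h\le b+\max a$. By Lemma 1,

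$$t_h(p,x)\ge h(x)-h(p)\ge d(p,x)-m.$$

This proves the first bound. The pendant edges add $m/2$ to the distances from $p$ and $m$ to the other distances between distinct points, which proves the second.

**Claim 2.** If $a^*\ge0$ and $S(a^*)\le a^*+\mu$ with $\mu\ge0$, then $m\le\mu+\xi\max a^*$.

Indeed, the monotone contraction $S/(1+\xi)$ maps $a^*+\mu/\xi$ to a function that is no larger. Iterating it gives $a\le a^*+\mu/\xi$.

Now let $t$ be any tree metric. Put

$$\epsilon:=\|d-t\|_\infty,\qquad f:=t(p,\cdot),\qquad a^*:=f-b-\min(f-b),\qquad\omega:=\max a^*.$$

Then $\omega\le2\epsilon$ and $\omega\le\|d-t\|_\bullet$. By (1), $E(b+a^*)=E(f)\le2\epsilon$. Consequently

$$w_b(x,y)-u_{b+a^*}(x,y)\le2\epsilon+a^*(x)+a^*(y)\le2a^*(x)+2\epsilon+\omega .$$

We also have $\max a^*\le\epsilon+\omega/2$, so $S(a^*)\le a^*+\epsilon+\omega/2$. Claim 2 yields

$$m\le\epsilon+(\tfrac12+\xi)\,\omega .$$

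Hence $m\le(2+2\xi)\,\mathrm{opt}_\infty(d)$ and $m\le(\frac32+\xi)\,\mathrm{opt}_\bullet(d)$. Together with Claim 1, this gives the four ratios.

Finally, Claim 2 with $a^*=0$ and $\mu=E(b)/2$ gives $2m\le E(b)=\|d-\mathcal T\|_\infty$. ∎

**Remark 4.** The hyperbolicity bounds of [7] for $\mathcal T$ therefore hold for $\mathcal T_\xi$ as well. Each evaluation of $S$ costs one single linkage computation, and iteration converges to $a$ geometrically. Without the correction, the estimate above gives $E(b)\le2\epsilon+2\omega$. This is the argument of [2], and it accounts for the parenthesized entries in §1.

## 6 Lower bounds via symmetry

**Theorem 5.** *A method that is Voronoi stable with any finite constant has no ratio below $7/2$ in $\ell^\infty$, and no ratio below $3$ in the pointed norm.*

**Theorem 6.** *There is an absolute constant $C$ with the following property. On an $n$-point pointed set, a continuous map from metrics to tree metrics has no ratio below $7/4-C/\sqrt n$ in $\ell^\infty$, and no ratio below $3/2-C/\sqrt n$ in the pointed norm.*

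Theorems 3, 5 and 6 together prove the table in §1. Methods that ignore the base point are included in both lower bounds.

**Obstructions.** Let $G=\mathbb Z_2^k$. Let $T$ be a metric star with center $o$ and finitely many legs of length $R$. A *configuration* is a map $x:G\to T$, and $G$ acts on configurations by $(\sigma x)(g):=x(g+\sigma)$. We write $\mathbf o$ for the configuration with constant value $o$, and set

$$\overline d(x,y):=\max_g d_T(x(g),y(g)),\qquad\underline d(x,y):=\min_g d_T(x(g),y(g)).$$

**Definition 1.** An *obstruction of height $R$* is a pair $Z\subseteq W$ of $G$-invariant, path connected sets of configurations, with $Z$ a finite union of segments and $\mathbf o\in W$, such that:

- **(O1)** $\overline d(x,y)-\underline d(x,y)\le8$ for all $x,y\in W$;
- **(O2)** for each $x\in Z$ there is $\sigma\in G$ with $\underline d(x,\sigma x)\ge R$.

In §7 we construct obstructions of heights 4 and 6. Fix either one, and define on $W$

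$$\rho:=\min(3\overline d,\ \underline d+8).$$

This function is continuous and $G$-invariant. By (O1), $\overline d\le\rho\le\underline d+8\le20$.

It is also a metric. The triangle inequality is clear when both summands are values of $3\overline d$. If instead $\rho(x,y)=\underline d(x,y)+8$, then

$$\rho(x,y)+\rho(y,z)\ge\underline d(x,y)+8+\overline d(y,z)\ge\underline d(x,z)+8\ge\rho(x,z).$$

Since $R\ge4$, condition (O2) gives:

$$\text{for each }x\in Z\text{ there is }\sigma\in G\text{ with }\rho(x,\sigma x)\ge R+8.\tag{4}$$

For $0<\delta<1$, cover $Z$ by a path of finite length, subdivide the path finely, and take all translates of the subdivision points. We obtain a $G$-invariant set $N\subset Z$ of size $O(1/\delta)$. Any two of its points are joined by a *$\delta$-chain* in $N$, meaning a chain whose steps have $\rho$-length at most $\delta$.

**Lemma 7.** *Let $Y$ be a finite set, let $\pi:Y\to W$, and let $0\le c\le1$. On $Y\sqcup\{p\}$ put*

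$$d(y,y'):=\rho(\pi y,\pi y')+c\quad(y\ne y'\in Y),\qquad d(p,y):=20 .$$

*Then $\mathrm{opt}_\infty(d)\le4$. If $R=4$, then also $\mathrm{opt}_\bullet(d)\le4$.*

*Proof.* Attach each $y$ to the point $(\pi y)(0)\in T$ by an edge of length $2+c/2$. Attach $p$ to $o$ by an edge of length $18-c/2-R/2$.

Since $0\le\rho(x,x')-d_T(x(0),x'(0))\le8$, the errors within $Y$ are at most 4. The tree distance from $p$ to $y$ is $20-R/2+d_T(o,(\pi y)(0))$, so its error is at most $R/2$. ∎

The function $d$ in Lemma 7 is a metric whenever $c>0$ or $\pi$ is injective.

*Proof of Theorem 5.* Let $\mathcal F$ be Voronoi stable with constant $L$. Give $X:=N\sqcup\{p\}$ the metric $d$ of Lemma 7, with $\pi$ the inclusion and $c=0$. Put $\tau:=\mathcal F(X,d,p)$, and let $G$ fix $p$.

**Claim 3.** $\tau$ is $G$-invariant.

Let $X'=N'\sqcup\{p\}$ be a second copy of $X$ sharing the base point, and let $\tau'$ be the output on $X'$. For $\sigma\in G$ and $0<\gamma<1$, extend the two metrics to $X\cup X'$ by

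$$d(x,y'):=\rho(\sigma x,y)+\gamma\qquad(x,y\in N).$$

The nearest-neighbor map onto $X$ sends $y'$ to $\sigma y$. The one onto $X'$ sends $x$ to $(\sigma x)'$. Each changes distances by at most $\gamma$. Applying stability to both subsets gives

$$|\tau(x,y)-\tau'((\sigma x)',(\sigma y)')|\le2L\gamma\qquad(x,y\in X).$$

Let $\gamma\to0$, and compare the resulting identity for $\sigma$ with the one for $0\in G$.

**Claim 4.** If $x,y\in N$ and $\rho(x,y)\le\delta$, then $\tau(x,y)\le4L\delta$.

Form $A$ by deleting from $X$ every point within distance $\delta$ of $y$, except $x$. Then $\eta(y)=\eta(x)=x$, and $\eta$ moves each point by at most $2\delta$. Stability gives the claim.

Now let $x$ minimize $\tau(p,\cdot)$ on $N$, and choose $\sigma$ as in (4). By Claim 3, $\sigma x$ is also a minimizer. Apply (2) to a $\delta$-chain from $x$ to $\sigma x$. By Claim 4 we get $\tau(x,\sigma x)\le4L\delta$, and so

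$$\|d-\tau\|_\bullet\ge\|d-\tau\|_\infty\ge R+8-4L\delta .$$

Let $\delta\to0$ and use Lemma 7. The choice $R=6$ gives $14/4$ in $\ell^\infty$, and $R=4$ gives $12/4$ in the pointed norm. ∎

For continuous methods we use the $M$-fold join $G^{*M}$. Its points are formal sums $\theta=\lambda_1g_1\oplus\dots\oplus\lambda_Mg_M$, where $g_j\in G$, $\lambda_j\ge0$, $\sum_j\lambda_j=1$, and $g_j$ is forgotten when $\lambda_j=0$. The group acts by translating all the $g_j$.

**Theorem 8** (Volovikov [15], Sarkaria [13])**.** *Let $G=\mathbb Z_2^k$, and let $V$ be a real representation of $G$ with no nonzero fixed vector and $\dim V\le M-1$. Every continuous equivariant map $G^{*M}\to V$ has a zero.*

*Proof of Theorem 6.* For large $n$, choose $\delta=O(n^{-1/2})$ so that $M:=|N|$ satisfies $M^2+1\le n$. Small $n$ are covered by enlarging $C$. Label $M^2$ of the points other than $p$ by pairs $(j,x)\in\{1,\dots,M\}\times N$.

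For each $x\in N$, choose a path $c_x:[0,1]\to W$ from $\mathbf o$ to $x$. For $\theta\in G^{*M}$ define

$$\pi_\theta(j,x):=g_j\,c_x\big(\min(1,2M\lambda_j)\big),$$

and let $\pi_\theta$ send any remaining points other than $p$ to $\mathbf o$. Since $\mathbf o$ is fixed by $G$, this is well defined and continuous in $\theta$. Moreover, $\pi_{\sigma\theta}=\sigma\pi_\theta$.

Let $d_\theta$ be the metric of Lemma 7 for $\pi_\theta$ and $c=1$, and let $\tau_\theta$ be the output of the given continuous map on $d_\theta$. Because $\rho$ is invariant,

$$d_{\sigma\theta}=d_\theta,\qquad\text{and hence}\qquad\tau_{\sigma\theta}=\tau_\theta .$$

Let $\nu_1,\dots,\nu_M$ be the probability weights proportional to $\max(0,\lambda_j-\frac1{2M})$. They are defined because some $\lambda_j$ is at least $1/M$. For $x\in N$ put

$$\phi_\theta(x):=\sum_j\nu_j\,\tau_\theta\big(p,(j,g_jx)\big).$$

If $\nu_j>0$, then $\pi_\theta(j,g_jx)=x$. Thus $\phi_\theta(x)$ is an average of the distances from $p$ to certain points lying over $x$.

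The map $\theta\mapsto\phi_\theta\in\mathbb R^N$ is continuous and satisfies $\phi_{\sigma\theta}(x)=\phi_\theta(\sigma x)$. Project it orthogonally onto the complement of the invariant functions, which has dimension at most $M-1$. By Theorem 8, there is a $\theta$ for which $\phi_\theta$ is $G$-invariant. Fix this $\theta$, and write $f:=\tau_\theta(p,\cdot)$.

Let $x$ minimize $\phi_\theta$, with minimum value $\mu$, and choose $\sigma$ as in (4). Then $\phi_\theta(\sigma x)=\mu$ too. Take a $\delta$-chain $x=x_0,\dots,x_l=\sigma x$ without repetitions.

Since $\phi_\theta$ is an average, we can choose points $y_i$ with $\pi_\theta(y_i)=x_i$ such that

$$f(y_0),\,f(y_l)\le\mu,\qquad f(y_i)\ge\mu\quad(0<i<l).$$

Writing $e:=\|d_\theta-\tau_\theta\|_\infty$, we obtain from (2)

$$R+9-e\le\tau_\theta(y_0,y_l)\le\max_i\tau_\theta(y_i,y_{i+1})\le1+\delta+e .$$

Hence $e\ge(R+8-\delta)/2$. By Lemma 7, the ratio is at least $(14-\delta)/8$ in $\ell^\infty$ and at least $(12-\delta)/8$ in the pointed norm. ∎

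## 7 Construction of the obstructions

**Proposition 9.** *There is an obstruction of height 4.*

*Proof.* Let $G=\mathbb Z_2$, let $T$ have three legs of length 4, and let $W=T^G$. Condition (O1) holds because $T$ has diameter 8.

For legs $i\ne j$, consider the segment of configurations in which $x(0)$ has height $s\in[0,4]$ on leg $i$, and $x(1)$ has height $4-s$ on leg $j$. These six segments form an invariant hexagon $Z$. Throughout $Z$ we have $d_T(x(0),x(1))=4$, which is (O2). ∎

When $R>4$, condition (O1) is a real restriction. Two configurations that are far apart at one element of $G$ must be separated at all the others. We arrange this by letting all heights move together.

**Proposition 10.** *There is an obstruction of height 6.*

*Proof.* Let $Q=\mathbb Z_2^3$, $z=(1,1,1)\in Q$, and $G=\mathbb Z_2^2\times Q$. We call the elements of $G$ *sites*. Put

$$\kappa_1=(1,0),\qquad\kappa_2=(0,1),\qquad\varepsilon(k,q):=(-1)^{k_1+k_2}.$$

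Let $T$ have eight legs of length 6, indexed by $Q$. We describe a configuration by a *coloring* $\chi:G\to Q$ and a *level* $v:G\to[-3,3]$. The site $g$ is placed at height $3+v(g)$ on leg $\chi(g)$.

**Colorings.** The *offset* of $\chi$ at $(k,q)$ is $\chi(k,q)+q$. Call $\chi$ *admissible* if all its offsets lie in $\{r,r+e\}$, for some $r\in Q$ and some standard basis vector $e$. Say that $\chi$ *separates* $\sigma\in G$ if $\chi(g)\ne\chi(g+\sigma)$ for all $g$. We need two facts.

- **(F1)** If the offsets of $\chi$ lie in $\{r,r+e\}$, then $\chi$ separates $\sigma=(k,q)$ whenever $q\notin\{0,e\}$. Indeed, $\chi(g)+\chi(g+\sigma)\in q+\{0,e\}$.
- **(F2)** If $\chi,\chi'$ are admissible and $\chi(s)=0$, $\chi'(s)=z$ at some site $s$, then they differ at every site. Indeed, $\chi+\chi'$ is the sum of the two offsets, so it stays within Hamming distance 2 of $z$.

**Configurations.** We use three kinds.

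- A *wave* has an admissible coloring and level $v=\beta\varepsilon$, where $\beta\in[-1,1]$.
- A *spike* has an admissible coloring $\chi$, a site $s$ called its *peak*, and an element $\sigma=(k,q)$ that $\chi$ separates. We require that either $\chi(s)=0$ and $k=\kappa_1$, or $\chi(s)=z$ and $k=\kappa_2$. Its level is $\beta\varepsilon$ with $\beta\in[-1,1]$, except that
$$v(s)=2-\beta\varepsilon(s),\qquad v(s+\sigma)=-v(s).$$
- A *flat* configuration has any coloring and constant level $-c$, where $c\in[0,3]$.

Each kind is invariant under $G$. The waves and spikes form a finite union of segments, each parametrized by $\beta$.

Write $[\chi]$ for the wave with coloring $\chi$ and $\beta=0$, and let $\chi_r$ be the coloring with constant offset $r$. Let $Z$ be the path component of $[\chi_0]$ in the set of waves and spikes. Let $W$ be the union of $Z$ and the flat configurations. Then $W$ is path connected and contains $\mathbf o$.

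**Claim 5.** $Z$ is $G$-invariant.

The translates of $[\chi_0]$ are the waves $[\chi_r]$. It therefore suffices to join $[\chi_r]$ to $[\chi_{r+e}]$ for every $r$ and every basis vector $e$.

At $\beta=\varepsilon(s)$, a spike is a wave. At $\beta=-\varepsilon(s)$, the site $s+\sigma$ is at the center of $T$, where its color is irrelevant. Hence $[\chi]$ is joined to $[\chi']$ if the two colorings differ only at $s+\sigma$ and both allow a spike with the data $s,\sigma$.

We use this move to change the offsets from $r$ to $r+e$, one site at a time.

1. First treat the sites $(k,q)$ with $q\notin\{r,r+e\}$. Use the peak $s=(k+\kappa_1,r)$, which has color $0$ throughout this phase, and $\sigma=(\kappa_1,q+r)$.
2. Then treat the sites $(k,q)$ with $q\in\{r,r+e\}$. Use the peak $s=(k+\kappa_2,r+e+z)$, which received color $z$ in the first phase, and $\sigma=(\kappa_2,q+r+e+z)$.

In both phases $s+\sigma=(k,q)$. The $Q$-component of $\sigma$ lies outside $\{0,e\}$, so (F1) supplies the required separation. This proves the claim, and shows that $W$ is invariant too.

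**Claim 6.** Condition (O2) holds.

For a spike use its own $\sigma$, and for a wave use $\sigma=(\kappa_1,z)$. In both cases $\varepsilon(\sigma)=-1$, so $v(g)+v(g+\sigma)=0$ at every site. Since the coloring separates $\sigma$, we get $d_T(x(g),x(g+\sigma))=6$ for every $g$.

**Claim 7.** Condition (O1) holds.

Let $x,y\in W$ have levels $v,v'$. At every site,

$$|v(g)-v'(g)|\le d_T(x(g),y(g))\le6+v(g)+v'(g).$$

Define the 1-Lipschitz *fold* $\varphi:[-3,3]\to[-1,1]$ by

$$\varphi(v):=\begin{cases}2-v,&v\ge1,\\ v,&|v|\le1,\\ -2-v,&v\le-1.\end{cases}$$

Every wave or spike satisfies $\varphi\circ v=\beta\varepsilon$ at all sites, including the two exceptional ones.

Let $s$ be a site at which $\overline d(x,y)$ is attained. If $v(s),v'(s)\le1$, then $\overline d(x,y)\le8$ and we are done. So assume $v(s)>1$. Then $x$ is a spike with peak $s$, and $v(s)=2-\alpha$, where $\alpha:=\beta\varepsilon(s)$. There are three cases.

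*Case 1: $y$ is flat, with level $-c$.* Then $\overline d(x,y)\le8-\alpha-c$, which is at most 8 if $c\ge1$. If $c\le1$, folding gives

$$\underline d(x,y)\ge\min(|\alpha+c|,|\alpha-c|)\ge-\alpha-c .$$

In the remaining cases $y\in Z$. We write $\beta'$ for its parameter and put $\alpha':=\beta'\varepsilon(s)$.

*Case 2: $v'(s)\le1$.* Then $v'(s)\le\varphi(v'(s))=\alpha'$, so $\overline d(x,y)\le8-\alpha+\alpha'$. Folding gives $\underline d(x,y)\ge|\beta-\beta'|=|\alpha-\alpha'|$.

*Case 3: $v'(s)>1$.* Now $y$ is also a spike with peak $s$. If the two peaks have the same color, then $\overline d(x,y)\le2$.

Otherwise the colorings differ everywhere by (F2), so the distance at each site $g$ equals $6+v(g)+v'(g)$. The elements $\sigma,\sigma'$ of the two spikes are distinct, because their first components are distinct. The values of $v+v'$ are therefore as follows.

| Site | $s$ | $s+\sigma$ | $s+\sigma'$ | any other |
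|---|---|---|---|---|
| $v+v'$ | $4-\alpha-\alpha'$ | $\alpha-2-\alpha'$ | $\alpha'-2-\alpha$ | $\pm(\alpha+\alpha')$ |

Since $\alpha,\alpha'\ge-1$, every entry is at least $-4-\alpha-\alpha'$, which is the first entry minus 8. This proves (O1). ∎

## 8 Discussion

The duality between SLHC and Gromov's embedding transports stability from ultrametrics to trees, but it cannot transport optimality. A general tree requires a choice of heights, and in our examples every good choice breaks a symmetry of the data. In the pointed norm we have found the exact cost of making this choice stably.

Two questions remain. In $\ell^\infty$ we have not closed the gaps between $7/2$ and $4$, and between $7/4$ and $2$. By the argument of §6, an obstruction of any height $R\in(6,8]$ would raise these lower bounds to $(R+8)/4$ and $(R+8)/8$. We also do not know whether the infima $3$ and $3/2$ in the pointed norm are attained, since the constants in Theorem 3 grow as $\xi\to0$.

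## A Proofs

### A.1 Proof of Lemma 2

The function $\hat h$ is a maximum of 1-Lipschitz functions, and $\Delta:=\hat h-h\ge0$. For each $x$, choose $x^+$ with $\hat h(x)=h(x^+)-d(x,x^+)$.

Fix $x,y$, and let $x=x_0,\dots,x_k=y$ be a chain attaining $c:=u_{\hat h}(x,y)$. Consider the chain $x,x_0^+,\dots,x_k^+,y$. By the triangle inequality, its interior steps satisfy

$$w_h(x_i^+,x_{i+1}^+)\le w_{\hat h}(x_i,x_{i+1})\le c .$$

The proof of Lemma 1 gives $c\ge-2\hat h(x)$. So the first step satisfies

$$w_h(x,x^+)=-2\hat h(x)+\Delta(x)\le c+\Delta(x).$$

Likewise, the last step costs at most $c+\Delta(y)$. Hence

$$u_h(x,y)\le u_{\hat h}(x,y)+\Delta(x)+\Delta(y).$$

Since $w_h(x,y)=w_{\hat h}(x,y)+\Delta(x)+\Delta(y)$, it follows that $E(\hat h)\le E(h)$. ∎

### A.2 Proof of stability in Theorem 3

Let $d,d'$ be pseudometrics on $(X,p)$ with $\|d-d'\|_\infty=\gamma$. We use primes for the objects built from $d'$.

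The function $b$ changes by at most $\gamma$. For a fixed $a$, both $w_b$ and $u_{b+a}$ change by at most $3\gamma$, and therefore so does $S(a)$. By (3) and the nonexpansiveness of $S$,

$$(1+\xi)\|a-a'\|_\infty\le\|a-a'\|_\infty+3\gamma .$$

It follows that

$$\|a-a'\|_\infty\le3\gamma/\xi,\qquad|m-m'|\le3\gamma,\qquad\|h-h'\|_\infty\le(2+3/\xi)\gamma .$$

So $\mathcal T_\xi$ changes by at most $\gamma+4\|h-h'\|_\infty\le(9+12/\xi)\gamma$. The pendant edges in $\mathcal T_\xi^+$ contribute at most a further $3\gamma$. Both methods are thus $L_\xi$-Lipschitz on pseudometrics.

Now let $\eta:X\to A$ be a nearest-neighbor map. It is a surjection from $(X,\eta^*d,p)$ onto $(A,d|_A,\eta(p))$ that preserves distances and base points. Chains project along $\eta$, and they lift along $\eta$ with prescribed endpoints. Therefore $u_h$, the operator $S$, its fixed point, and the operation $h\mapsto\hat h$ all commute with pullback by $\eta$. Hence

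$$\mathcal T_\xi(X,\eta^*d,p)=\eta^*\mathcal T_\xi(A,d|_A,\eta(p)).$$

The Lipschitz bound, applied to $d$ and $\eta^*d$, now gives Voronoi stability. ∎
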